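# Sharp Breakdown Points for Semi-parametric Gaussian-kernel Regression with Worst-case Bounded Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The RESPIRE calibration method of Chaurasia et al. is guaranteed to withstand $O(\sqrt N)$ corrupted labels out of $N$ when the covariates are bounded and the signal lies in the top $s=O(\log N/\log\log N)$ eigenvectors of a semi-parametric Gaussian Gram matrix. We determine how far this can be improved for a fixed bandwidth, a uniform auxiliary variable and worst-case covariates in a fixed box.

Let $\lambda$ be the $s$-th eigenvalue of the Gram matrix of the auxiliary variable, and suppose that $s,\lambda\to\infty$. The number of corruptions that the best estimator tolerates is $(1+o(1))\lambda/(2\Gamma)$, where $\Gamma$ is an explicit constant of the box. Soft thresholding attains this limit. The hard thresholding of RESPIRE, in its projection form, attains exactly two thirds of it. For $s=\lfloor c\log N/\log\log N\rfloor$, it follows that $\sqrt N$ corruptions can be tolerated if and only if $c\le1/2$. For $c>1$, a single corruption defeats every estimator.

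The lower bound needs no noise. It comes from a fixed point construction that places an exactly sparse vector in the leading eigenspace. The construction works for every fixed continuous kernel with positive values and unit diagonal. For all such kernels it gives the order of the threshold, and with one covariate it gives the constant.

## 1 Introduction

An electrochemical gas sensor responds almost linearly to a pollutant, but its gain and offset change with temperature. Chaurasia et al. [1] therefore calibrate low-cost sensors with the semi-parametric model
$$y\approx w_0(z)+w_1(z)x_1+\dots+w_d(z)x_d .$$
Here $z$ is the temperature, the $x_l$ are electrode potentials ($d=2$ in their study), and the weights belong to a reproducing kernel Hilbert space. Their theorem gives recovery from $O(\sqrt N)$ adversarial labels. Of the potentials it asks only that they lie in a suitable interval $[r,R]$.

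This is a vanishing fraction of the data, and it is derived from a sufficient condition on eigenvalues. One might suspect that the analysis is loose. Indeed, with constant potentials the noiseless Gaussian model is identifiable under almost $N/2$ corruptions (Section 5). We show that once the potentials may vary in a fixed interval, however short, the eigenvalue is a barrier for every estimator.

**Our Contributions.** We work with a fixed kernel, uniform temperatures and $s\to\infty$. Section 3 lists the assumptions in full.

1. We construct bounded potentials for which the indicator vector of about $\lambda/\Gamma$ timestamps lies exactly in the top $s$ eigenspace. Corrupting half of these timestamps makes recovery impossible.
2. We prove a matching bound on the leverage scores of that eigenspace, valid for all bounded potentials. It always matches in order. It matches in the constant if $d=1$, and for every $d$ if the kernel is Gaussian and $s\le\log N$.
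3. In these two cases, when $\lambda\to\infty$, we obtain two sharp thresholds: $\lambda/(2\Gamma)$ for the best estimator and $\lambda/(3\Gamma)$ for the projection form of RESPIRE.

**Key Takeaways.**

1. At a fixed Gaussian bandwidth, rank $c\log N/\log\log N$ with $c<1$ permits $N^{1-c+o(1)}$ corruptions and no more (Corollary 10).
2. The Matérn kernel, used in the experiments of [1], permits $N/\mathrm{polylog}\,N$ corruptions at the same rank (Corollary 11).
3. The hard instance resembles a brief pollution episode: the potentials stay near a baseline except on a few timestamps. Even untuned two-valued potentials, chosen without looking at the temperatures, prevent stable recovery of the labels at the same order of corruption (Proposition 9).

## 2 Related Work

The closest works are RESPIRE [1] and the APIS framework of Mukhoty, Dutta and Kar [2], on which it builds. Both guarantee recovery when the $s$-th eigenvalue of the Gram matrix exceeds three times the norm of every $k\times k$ principal submatrix. For $d=2$, the calculation in [1] shows that $k<\lambda\max\{r^2,1\}/(6R^2+3)$ suffices. Thus the order $\lambda$ of our positive result is implicit there. The converse and the exact constants are, to our knowledge, new.

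Linear regression with well-spread covariates tolerates a constant fraction of corrupted labels [3], and optimal rates for response contamination are studied in [4]. Minimax bounds for corrupted non-parametric regression appear in [5, 6, 7]. For example, Moradi et al. [6] show that $o(N)$ bounded corruptions are compatible with consistency over a Sobolev class. These results do not treat a signal class defined by the eigenvectors of a matrix that itself depends on worst-case covariates. That dependence is the main difficulty here, because adjusting the covariates to create a sparse signal also moves the eigenspace.

Several of our tools are standard. Sparse vectors in a subspace obstruct error correction [8], and leverage controls breakdown [9]. Coherence conditions for $\ell_1$ recovery are due to Donoho and Elad [10]. Maleki [11] analysed the two thresholding rules we use, with constants $1/3.1$ and $1/4.1$. Our contraction argument is of the same kind as that of Chen et al. [12], and we claim no novelty for it.

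Lemma 6 uses the variational description of ridge leverage scores [13], and Lemma 5 inverts the classical formula for a rank-one eigenvalue update [14]. The decay of kernel eigenvalues goes back to Widom [15]. Links between Gaussian eigenvectors and polynomials are studied in [16, 17]. We prove the finite-sample estimates that we need.

## 3 Problem Setting

**Model.** Fix $d\ge1$ and $0\le r<R$, and let $\mathcal U=\{1\}\times[r,R]^d$. A *design* is a choice of vectors $u_j=(1,x_{1j},\dots,x_{dj})\in\mathcal U$ for $j\in[N]$. Put $X_l=\operatorname{diag}(x_{lj})_j$, $G_{ij}=K(z_i,z_j)$ and
$$F=G+\sum_{l=1}^dX_lGX_l,\qquad\text{so that}\qquad F_{ij}=\langle u_i,u_j\rangle G_{ij}.$$
Eigenvalues are listed in decreasing order. Let $\mathcal V$ be the span of the top $s$ eigenvectors of $F$, with ties broken arbitrarily. Let $P$ be the orthogonal projection onto $\mathcal V$, and let $\ell=\max_iP_{ii}$ be its largest leverage score. As in [1], we observe
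$$y=y^*+b+e,\qquad y^*=F\beta^*,\qquad\beta^*\in\mathcal V,$$
where $e$ is benign noise. The goal is to recover $\beta^*$.

**Assumptions.**

1. **Adversary.** The vector $b$ is arbitrary with at most $k$ nonzero entries, where $1\le k<N$. The estimator knows the design, the temperatures, $s$ and $k$.
2. **Kernel.** $K$ is a fixed continuous positive semi-definite kernel on $[0,1]$ with $K(z,z)=1$ and $K\ge\kappa>0$. Gaussian and Matérn kernels of fixed bandwidth qualify.
3. **Temperatures.** The empirical distribution function of $z_1,\dots,z_N$ is uniformly within $N^{-1/4}$ of the uniform one. For independent uniform temperatures this has probability at least $1-2e^{-2\sqrt N}$ [18]. Everything below is deterministic on this event.
4. **Rank.** $s=s(N)\to\infty$ and $\lambda:=\lambda_s(G)>0$. Since $\operatorname{tr}G=N$, we have $\lambda\le N/s=o(N)$.

The constants $c,C$ depend only on quantities that are fixed as $N\to\infty$. All $o(\cdot)$ terms are uniform over designs, indices and admissible temperatures. Unmarked norms are Hilbert space or operator norms.

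**Algorithms.** For $v\in\mathbb R^N$, the operator $\mathsf{HT}(v)$ keeps the $k$ entries of largest magnitude and zeroes the others. Define also $\mathsf{ST}(v)_i=\operatorname{sign}(v_i)(|v_i|-\tau)_+$, where $\tau$ is the $(k+1)$-st largest magnitude in $v$. Starting from $c^0=0$, iterate
$$\hat y^t=P(y-c^t),\qquad\hat\beta^t=F^{\dagger}\hat y^t,\qquad c^{t+1}=\mathsf{HT}(y-\hat y^t)\ \text{ or }\ \mathsf{ST}(y-\hat y^t).$$
We call these the *hard* and *soft* iterations. The hard iteration is the projection form of RESPIRE with full correction, to which the proof in [1] appeals through [2]. The pseudocode in [1] has a ridge fit in place of $P$, and we do not analyse that variant. Our impossibility result covers it, as it covers every estimator.

**Constants of the Box.** For $u,u'\in\mathcal U$, let $\gamma(u,u')=\operatorname{dist}(u,\mathbb Ru')^2/\|u'\|^2$. Define
$$\Gamma=\max_{u,u'\in\mathcal U}\gamma(u,u'),\qquad\Delta=\max_{u,u'\in\mathcal U}\operatorname{dist}(u,\mathbb Ru'),\qquad\bar\Gamma=\frac{\Delta^2}{1+dr^2}.$$
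Then $\Gamma\le\bar\Gamma\le\Gamma(1+dR^2)/(1+dr^2)$. For $d=1$ the squared distance is $(x-x')^2/(1+x'^2)$, so
$$\Gamma=\bar\Gamma=\frac{(R-r)^2}{(1+r^2)^2}.$$
The *sharp cases* are the following two:

- $d=1$, with any kernel satisfying Assumption 2;
- any $d$, with $K(z,z')=\exp(-(z-z')^2/h^2)$ for a fixed $h>0$, and $s\le\log N$.

Put $\Gamma^+=\Gamma$ in the sharp cases and $\Gamma^+=\bar\Gamma$ otherwise.

**Elementary Facts.** Let $\phi$ be the feature map of $K$ and write $\phi_j=\phi(z_j)$. Then $F$ is the Gram matrix of the vectors $u_j\otimes\phi_j$. Expanding $\langle u_i,u_j\rangle$ in an orthonormal basis shows that, for every $\bar u\in\mathcal U$,
$$F\succeq DGD,\qquad D=\operatorname{diag}\big(\langle u_j,\bar u\rangle/\|\bar u\|\big)_j. \tag{1}$$
The entries of such a $D$ lie in $[1/C,C]$. For $\bar u=(1,r,\dots,r)$ they are at least $\|\bar u\|$. Since $DGD$ and $G^{1/2}D^2G^{1/2}$ have the same eigenvalues,
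$$\lambda_s(F)\ge(1+dr^2)\lambda. \tag{2}$$

By Assumption 3, if $n=o(N)$ then the $n$ temperatures nearest to any $z$ lie within $o(1)$ of it. For $0<\mu=o(N)$, the *$\mu$-neighbours* of $i$ are the $n=\lceil\sqrt{N(\mu+1)}\rceil$ indices with temperatures nearest to $z_i$. By uniform continuity of $K$,
$$n^{-1/2}=o(\mu^{-1/2}),\qquad\|\phi_j-\phi_i\|=o(1)\ \text{ for every $\mu$-neighbour $j$ of $i$}. \tag{3}$$

## 4 SPIKE: SParse vectors In Kernel Eigenspaces

Two observations guide the analysis. First, suppose the design equals $u'$ except on $m$ timestamps of nearly equal temperature, where it equals $u$. The baseline contributes an $s$-th eigenvalue near $\|u'\|^2\lambda$, while the spike contributes an eigenvalue near $m\operatorname{dist}(u,\mathbb Ru')^2$. The spike should therefore enter $\mathcal V$ when $m\gamma(u,u')>\lambda$. Second, the resulting vector leaks only slightly outside the spike, and a small adjustment of the design can cancel the leak.

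### 4.1 Breakdown Point Analysis

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Under Assumptions 1–4, the following hold for all large $N$.*

1. *If $k\ge(1+\varepsilon)\lambda/(2\Gamma)$, there is a design on which every estimator has unbounded worst-case error for $\beta^*$ and for $y^*$, even when $e=0$.*
2. *If $k\le(1-\varepsilon)\lambda/(2\Gamma^+)$, then on every design the soft iteration satisfies*
$$\|\hat\beta^t-\beta^*\|\le\frac{(1-\varepsilon/2)^t\|b\|_1}{\lambda}+\frac{5\sqrt k}{\varepsilon\lambda}\|e\|.$$
*The hard iteration satisfies the same bound if $k\le(1-\varepsilon)\lambda/(3\Gamma^+)$.*
3. *In the sharp cases, if $\lambda\to\infty$ and $k\ge(1+\varepsilon)\lambda/(3\Gamma)$, there is an instance with $e=0$ on which the hard iteration does not converge to $\beta^*$.*

The noise multiplier in part 2 is $O(\lambda^{-1/2})$, compared with the constant $7$ stated in [1]. Theorem 1 rests on two results about $\mathcal V$, proved in Sections 4.2 and 4.3.

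**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $m=o(N)$ be an integer with $m\ge(1+\varepsilon)\lambda/\Gamma$. Under Assumptions 2–4, for all large $N$ there are a design and a set $S$ of size $m$ such that $\mathbf 1_S\in\mathcal V$.*

**Theorem 3.** *Under Assumptions 2–4, every design satisfies $\ell\le(1+o(1))\Gamma^+/\lambda$.*

*Proof of Theorem 1.*

**Part 1.** Apply Theorem 2 with $m=\lceil(1+\varepsilon)\lambda/\Gamma\rceil\le2k$. Partition $S$ into sets $S_1,S_2$ of size at most $k$. For any $L>0$,
$$0+L\mathbf 1_{S_1}=L\mathbf 1_S-L\mathbf 1_{S_2}.$$
Thus $\beta^*=0$ and $\beta^*=LF^\dagger\mathbf 1_S\in\mathcal V$ can produce the same noiseless observations. Now let $L\to\infty$.

**Part 2.** Let $p=2$ for the soft iteration and $p=3$ for the hard one. Theorem 3 gives $pk\ell\le1-\varepsilon/2$. Put $E_t=\|b-c^t\|_1$. The residual is
$$y-\hat y^t=b+f^t,\qquad f^t=(I-P)e-P(b-c^t).$$
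Since $|P_{ij}|\le\ell$, we have $\|f^t\|_\infty\le\|e\|+\ell E_t$. Lemma 4 gives $E_{t+1}\le pk(\ell E_t+\|e\|)$, and hence
$$E_t\le(1-\varepsilon/2)^t\|b\|_1+(2pk/\varepsilon)\|e\|.$$
The columns of $P$ have norm at most $\sqrt\ell$, so $\|\hat y^t-y^*\|\le\sqrt\ell E_t+\|e\|$. By (2), $\|\hat\beta^t-\beta^*\|\le\|\hat y^t-y^*\|/\lambda$. The claim follows from $\ell\le1$ and $pk\sqrt\ell\le\sqrt{3k}$.

**Part 3.** Put $\eta=\varepsilon/8$, and take the design of Theorem 2 with $m=\lceil(1+\eta/2)\lambda/\Gamma\rceil\to\infty$. If $2k\ge m$, the iteration fails on one of the two instances in part 1. Otherwise, for large $N$,
$$\frac{1+\varepsilon/2}{3}\le\frac km<\frac12,\qquad\ell\le\frac{1+\eta}m,$$
where the last inequality is Theorem 3.

The matrix $P-\frac1m\mathbf 1_S\mathbf 1_S^\top$ is positive semi-definite. Its diagonal is at most $\eta/m$ on $S$ and at most $2/m$ elsewhere. So if $v\ge0$ is supported on $S$ and $\bar v=\frac1m\sum_iv_i$, then
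$$|(Pv)_i-\bar v|\le\eta\bar v\quad(i\in S),\qquad|(Pv)_i|\le\sqrt{2\eta}\,\bar v\quad(i\notin S). \tag{4}$$
Partition $S=\{i_0\}\cup S_1\cup S_0$ with $|S_1|=k-1$. Take $\beta^*=0$, $e=0$ and $b=\mathbf 1_{S_1}+(m-k+1)\mathbf 1_{\{i_0\}}$.

We claim that $v^t=y-c^t$ is always nonnegative and supported on $S$, with $\bar v^t\in[\frac12+\eta,2]$. This holds at $t=0$, where $\bar v^0=1$. Suppose it holds at time $t$. Then $(1-\eta)\bar v^t>\frac12$ and $2\eta\bar v^t<1$. By (4), the residual magnitudes are:

- greater than $3$ at $i_0$;
- between $(1-\eta)\bar v^t$ and $3$ on $S_0$;
- less than $(1-\eta)\bar v^t$ on $S_1$ and outside $S$.

Since $|S_0|=m-k>k$, hard thresholding selects $i_0$ and $k-1$ points of $S_0$. Thus $v^{t+1}$ equals $Pv^t$ on these $k$ points, equals $1$ on $S_1$, and vanishes elsewhere. It follows that
$$\frac12+\eta\le\frac km\cdot\frac32-\frac1m\le\bar v^{t+1}\le\frac12\big(1+2(1+\eta)\big)\le2.$$
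This proves the claim. Hence $\hat y^t_i>\frac12$ for all $i\in S$ and all $t$, although $y^*=0$. ∎

**Lemma 4.** *If $b$ is $k$-sparse and $\|f\|_\infty\le\eta$, then $\|b-\mathsf{ST}(b+f)\|_1\le2k\eta$ and $\|b-\mathsf{HT}(b+f)\|_1\le3k\eta$.*

*Proof.* Let $S$ be a set of size $k$ containing the support of $b$. Let $T$ index the $k$ largest magnitudes in $b+f$. Both errors vanish outside $S\cup T$.

For $\mathsf{ST}$, at most $k$ magnitudes exceed $\eta$, so $\tau\le\eta$. The error is at most $\eta+\tau$ at each point of $S$, and at most $\eta-\tau$ at each point of $T\setminus S$.

For $\mathsf{HT}$, the error is at most $\eta$ at each point of $T$. If $i\in S\setminus T$, then $T\setminus S$ is nonempty, so $|b_i+f_i|\le\eta$ and $|b_i|\le2\eta$. ∎

### 4.2 Constructing the Spike

*Proof of Theorem 2.* Choose $u,u'$ in the relative interior of $\mathcal U$ with $\gamma(u,u')\ge\Gamma/(1+\varepsilon/2)$. In suitable orthonormal coordinates,
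$$u'=(\rho,0,0,\dots),\qquad u=(\rho+p,q,0,\dots),\qquad\rho,q>0.$$
Then $\gamma(u,u')=q^2/\rho^2$. Set $\mu=q^2m$, so that
$$\frac{\rho^2\lambda}{\mu}\le\frac{1+\varepsilon/2}{1+\varepsilon}<1. \tag{5}$$

Let $S$ index the $m$ temperatures nearest to $z_0=1/2$. Put $g_j=K(z_j,z_0)\in[\kappa,1]$ and $\phi_j'=\phi_j-g_j\phi(z_0)$. The vectors $\phi_j'$ have Gram matrix $G'=G-gg^\top$ and norm at most $1$. For $j\in S$ we have $g_j=1-o(1)$ and $\|\phi'_j\|=o(1)$.

Fix a small $\delta\in(0,\kappa/20]$, independent of $N$, and consider the cube
$$Q=\{\xi\in\mathbb R^N:\|\xi-\mathbf 1_S\|_\infty\le\delta\}.$$
Each $\xi\in Q$ defines vectors $u_j=u'+\xi_j(u-u')$, which lie in $\mathcal U$ if $\delta$ is small. Write $\Xi=\operatorname{diag}(\xi)$ and $D=\rho I+p\Xi$. This $D$ is of the form (1), so its entries lie in $[1/C,C]$. The design has Gram matrix
$$F=A+ww^\top,\qquad A=DGD+q^2\Xi G'\Xi,\qquad w=q\,\Xi g.$$
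Let $M=M(\xi)$ be obtained by applying $x\mapsto\min\{x/\mu,1\}$ to the eigenvalues of $A$. Then $0\preceq M\preceq I$ and $M\preceq A/\mu$. The positive part of $\mu I-A$ is $B=\mu(I-M)$.

**Step 1: the entries of $M$ are quadratically small in $\delta$.** The matrix $A$ is the Gram matrix of the vectors $\psi_j=(D_{jj}\phi_j,\;q\xi_j\phi_j')$. For large $N$ we have $\|\xi_j\phi'_j\|\le\delta$ for every $j$. Outside $S$ this holds because $|\xi_j|\le\delta$, and on $S$ it holds because $\|\phi'_j\|=o(1)$.

Given $i$, put $\alpha_j=D_{ii}/(nD_{jj})$ on its $n$ $\mu$-neighbours and $\alpha_j=0$ elsewhere. By (3), the first component of $\psi_i-\sum_j\alpha_j\psi_j$ has norm $o(1)$, and $\|\alpha\|=o(\mu^{-1/2})$. In the second component, the weights $\alpha_j$ are positive and have sum $O(1)$, so its norm is $O(\delta)$. Lemma 6(1) now gives a constant $C_1\ge1$, independent of $\delta$, such that for large $N$
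$$\max_{i,j}|M_{ij}|=\max_iM_{ii}\le C_1\delta^2/m\qquad\text{for all }\xi\in Q. \tag{6}$$
From now on we also require $\delta\le\kappa/(4C_1)$.

**Step 2: a fixed point.** Put $f=M\mathbf 1_S$ and $\theta=\mathbf 1_S^\top M\mathbf 1_S/m$. By (6) and $M^2\preceq M$,
$$\|f\|_\infty\le C_1\delta^2,\qquad0\le\theta\le C_1\delta^2\le\tfrac1{80},\qquad\|f\|^2\le C_1\delta^2m. \tag{7}$$
Define a continuous map on $Q$ by
$$\Phi(\xi)_j=\frac{(\mathbf 1_S-f)_j}{g_j\sqrt{1-\theta}}.$$
For $j\notin S$ we get $|\Phi(\xi)_j|\le2C_1\delta^2/\kappa\le\delta/2$. For $j\in S$ we get $|\Phi(\xi)_j-1|\le2C_1\delta^2+o(1)\le\delta$. Thus $\Phi$ maps $Q$ into itself, and Brouwer's theorem gives a fixed point $\xi$. At this point,
$$w=\frac{q(I-M)\mathbf 1_S}{\sqrt{1-\theta}}=\frac{B\mathbf 1_S}{\sqrt{\mathbf 1_S^\top B\mathbf 1_S}}. \tag{8}$$

**Step 3: the eigenvalue condition.** At the fixed point, $\xi_j^2\le2f_j^2/\kappa^2$ for $j\notin S$. By (7),
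$$\|\Xi G'\Xi\|\le\sum_j\xi_j^2\|\phi_j'\|^2\le\big(2C_1\delta^2/\kappa^2+o(1)\big)m.$$
Outside $S$, the entries of $D$ are at most $\rho+|p|\delta$. Weyl's inequality, Lemma 6(3) and (5) give
$$\frac{\lambda_s(A)}\mu\le\Big(1+\frac{|p|\delta}\rho\Big)^2\frac{1+\varepsilon/2}{1+\varepsilon}+\frac{2C_1\delta^2}{\kappa^2}+o(1).$$
This is less than $1$ if $\delta$ is small and $N$ is large. In view of (8), Lemma 5 gives $\mathbf 1_S\in\mathcal V$. ∎

**Lemma 5.** *Let $A\succeq0$ and $\mu>\lambda_s(A)$, and let $B$ be the positive part of $\mu I-A$. Suppose $Bv\ne0$, and put $w=Bv/\sqrt{v^\top Bv}$. Then $v$ lies in the span of the top $s$ eigenvectors of $A+ww^\top$, however ties are broken.*

*Proof.* Write $v=v_1+v_2$ with $v_1\in\ker B$ and $v_2\in\operatorname{range}B$. The space $\ker B$ is spanned by the eigenvectors of $A$ with eigenvalue at least $\mu$. These are orthogonal to $w$, so they are eigenvectors of $A+ww^\top$ with the same eigenvalues.

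Next, $ww^\top v_2=Bv=(\mu I-A)v_2$, so $(A+ww^\top)v_2=\mu v_2$. Thus $v$ is a combination of eigenvectors of $A+ww^\top$ with eigenvalue at least $\mu$. By interlacing there are at most $s$ such eigenvalues, because $A$ has at most $s-1$. ∎

**Lemma 6.**

1. *Let $A$ be the Gram matrix of $\psi_1,\dots,\psi_N$. Suppose $0\preceq M\preceq I$ and $M\preceq A/\mu$, where $\mu>0$. For all $i\in[N]$ and $\alpha\in\mathbb R^N$,*
$$\sqrt{M_{ii}}\le\mu^{-1/2}\Big\|\psi_i-\sum_j\alpha_j\psi_j\Big\|+\|\alpha\|.$$
2. *Let $A=DGD$, where $D$ is diagonal with entries in $[1/C,C]$, and let $0<\mu=o(N)$. Then every diagonal entry of $A(A+\mu I)^{-1}$ is $o(1/\mu)$.*
3. *If also $D_{jj}\le D_0$ outside a set $S$ of size $1\le m=o(N)$, then $\lambda_s(DGD)\le(D_0^2+o(1))\lambda+o(m)$.*

*Proof.*

1. Write $\mathbf 1_{\{i\}}=(\mathbf 1_{\{i\}}-\alpha)+\alpha$ and use the triangle inequality for $v\mapsto\|M^{1/2}v\|$. Bound the first term using $M\preceq A/\mu$ and the second using $M\preceq I$.

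2. Apply part 1 with $\psi_j=D_{jj}\phi_j$ and with $\alpha_j=D_{ii}/(nD_{jj})$ on the $\mu$-neighbours of $i$. Both terms are $o(\mu^{-1/2})$ by (3).

3. Let $E=\operatorname{diag}(\mathbf 1_S)$ and $M=G(G+mI)^{-1}$. Part 2 gives $\|M^{1/2}EM^{1/2}\|\le\sum_{i\in S}M_{ii}=o(1)$. Equivalently, $G^{1/2}EG^{1/2}\preceq o(1)(G+mI)$. Since $D^2\preceq D_0^2I+C^2E$,
$$G^{1/2}D^2G^{1/2}\preceq D_0^2G+o(1)(G+mI).$$
The left side has the same eigenvalues as $DGD$. ∎

### 4.3 Bounding the Leverage

*Proof of Theorem 3 with the constant $\bar\Gamma$.* We use Lemma 6(1) with $M=P$, $\psi_j=u_j\otimes\phi_j$ and $\mu=\lambda_s(F)$. For each of the $n$ $\lambda$-neighbours $j$ of $i$, let $\tau_ju_j$ be the projection of $u_i$ onto $\mathbb Ru_j$, and put $\alpha_j=\tau_j/n$. Then $|\tau_j|\le C$, and $\|\psi_i-\tau_j\psi_j\|\le\Delta+o(1)$ by (3). Hence
$$\sqrt\ell\le\frac{\Delta+o(1)}{\sqrt{\lambda_s(F)}}+o(\lambda^{-1/2}). \tag{9}$$
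Now apply (2). ∎

This proves Theorem 3 except in the Gaussian sharp case. There we show that any design with $\lambda_s(F)=O(\lambda)$ is nearly constant. One vector $\bar u$ then controls both the numerator and the denominator of (9).

**Gaussian Notation.** For the rest of this subsection, rescale the temperatures to $[-1,1]$ by $z\mapsto2z-1$. Put $a=1/(2h^2)$ and $\omega(z)=e^{-az^2/2}$. The kernel becomes $\omega(z)\omega(z')e^{azz'}$, so
$$G=\sum_{l\ge0}\frac{a^l}{l!}v_lv_l^\top,\qquad v_l=\big(\omega(z_j)z_j^l\big)_j. \tag{10}$$
Let $\pi_0,\pi_1,\dots$ be the Gram–Schmidt orthonormalisation of $\omega,\omega z,\omega z^2,\dots$ in $L^2=L^2([-1,1],dz/2)$. Expansion in Legendre polynomials gives $\|f\|_\infty\le(1+\deg f)\|f\|_{L^2}$ for every polynomial $f$. Hence $\|\pi_l\|_\infty\le C(l+1)$.

We use two published results.

- Koksma's inequality [19] and Assumption 3 give $|\frac1N\sum_jf(z_j)-\frac12\int_{-1}^1 f|\le N^{-1/4}\operatorname{Var}(f)$, where $\operatorname{Var}$ is total variation.
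- Since $\omega^2$ is positive on $[-1,1]$, Rakhmanov's theorem and its standard consequence [20] apply. They state that $\frac12\int_{-1}^1 z\pi_n\pi_{n-1}\,dz\to\frac12$ and that $\pi_n^2\,dz/2$ converges weakly to the arcsine law.

Put $\hat\pi_l=N^{-1/2}(\pi_l(z_j))_j$. For $l,l'\le\log N$ and an interval $I$, the functions $\pi_l\pi_{l'}$, $z\pi_l\pi_{l'}$ and $\pi_l^2\mathbf 1_I$ have $O(\log N)$ monotone pieces. Their variation is therefore $O(\log^3N)$. In particular, the Gram matrix of $(\hat\pi_l)_{l\le\log N}$ differs from the identity by $o(1)$ in operator norm.

Let $\chi_0,\chi_1,\dots$ be the Gram–Schmidt orthonormalisation of these vectors, so that $\|\chi_l-\hat\pi_l\|=o(1)$. Let $\Pi_n$ be the projection onto $\operatorname{span}(\chi_0,\dots,\chi_{n-1})=\operatorname{span}(v_0,\dots,v_{n-1})$. Finally, put
$$\sigma_n=N\,\frac{(a/4)^n}{n!}.$$

*Proof of Theorem 3 in the Gaussian sharp case.* If $\lambda_s(F)>(\Delta^2/\Gamma)\lambda$, then (9) suffices. Otherwise let $n=s-1$ and take $\bar u$ from Lemma 8.

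Fix $\delta>0$. Partition $[-1,1]$ into finitely many intervals of positive length, on each of which $\phi$ varies by at most $\delta$. Let $I$ be the interval containing $z_i$. The sum $\sum_{z_j\in I}\hat\pi_{n,j}^2$ tends to the arcsine measure of $I$, which is positive.

Let $p$ be the probability vector proportional to $\hat\pi_{n,j}^2\mathbf 1_I(z_j)$. Lemma 8 gives $\sum_jp_j\|u_j-\bar u\|=o(1)$. Also,
$$\|p\|^2\le\max_jp_j=O(s^2/N)=o(1/\lambda),$$
where the last step uses Lemma 7.

Let $\tau\bar u$ be the projection of $u_i$ onto $\mathbb R\bar u$, and take $\alpha=\tau p$. With $\psi_j=u_j\otimes\phi_j$,
$$\Big\|\psi_i-\sum_j\alpha_j\psi_j\Big\|\le\operatorname{dist}(u_i,\mathbb R\bar u)+C\delta+o(1),$$
where $C$ does not depend on $\delta$. Lemma 6(1) and the eigenvalue bound of Lemma 8 give
$$\sqrt{\lambda P_{ii}}\le\sqrt{\gamma(u_i,\bar u)}+C\delta+o(1).$$
Since $\gamma(u_i,\bar u)\le\Gamma$ and $\delta$ is arbitrary, the theorem follows. ∎

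**Lemma 7.** *For the Gaussian kernel, large $N$ and $1\le n\le\log N$,*
$$G\succeq c\,\sigma_{n-1}\Pi_n,\qquad\lambda_{n+1}(G)\le C\sigma_n.$$
*In particular, if $s\le\log N$ then $\lambda=\Theta(\sigma_{s-1})$ and $\lambda/\lambda_{s-1}(G)=O(1/s)$.*

*Proof.* **Lower bound.** For a polynomial $f=\sum_lf_lz^l$, put $\|f\|_a^2=\sum_lf_l^2\,l!/a^l$. By (10) and Cauchy–Schwarz, the vector $v=\sum_lf_lv_l$ satisfies $vv^\top\preceq\|f\|_a^2G$.

Let $L_l$ be the Legendre polynomial of degree $l$, normalised in $L^2$. Its squared leading coefficient is $(2l+1)4^{-l}\binom{2l}l^2\le4^l$. The coefficient of $z^{l-2j-2}$ divided by that of $z^{l-2j}$ has absolute value
$$\frac{(l-2j)(l-2j-1)}{2(j+1)(2l-2j-1)}.$$
The corresponding terms of $\|L_l\|_a^2$ therefore have ratio at most $a^2/(4(j+1)^2)$. Summing gives $\|L_l\|_a^2\le e^aN/\sigma_l$.

We also have $\sum_{l<n}\sigma_{n-1}/\sigma_l\le e^{a/4}$. Expanding a polynomial $f$ of degree less than $n$ in the $L_l$ therefore gives
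$$\|f\|_a^2\le CN\|f\|_{L^2}^2/\sigma_{n-1}\le C'\|v\|^2/\sigma_{n-1}.$$
The last step uses $\omega\ge e^{-a/2}$ and the near orthonormality of the $\hat\pi_l$. So $c\sigma_{n-1}vv^\top\preceq G$ for every unit vector $v$ in the range of $\Pi_n$. Testing against a vector $x$, with $v$ parallel to $\Pi_nx$, proves the first claim.

**Upper bound.** In terms of Chebyshev polynomials, $z^l=2^{-l}\sum_{i=0}^l\binom liT_{|l-2i|}(z)$. For $l\ge n$, put $j=\lfloor(l-n)/2\rfloor$. The terms of degree at least $n$ have total coefficient at most $2^{1-l}(j+1)\binom lj$. Since $n\le l-2j$,
$$\frac{n!}{l!}\binom lj^2\le\frac1{j!^2}\prod_{i=1}^j\frac{l-j+i}{l-2j+i}\le\frac1{j!^2}\binom{2j}j\le\frac{4^j}{j!^2}.$$
By the min-max principle and (10),
$$\lambda_{n+1}(G)\le\sum_{l\ge n}\frac{a^l}{l!}\|(I-\Pi_n)v_l\|^2\le4\sigma_n\sum_{l\ge n}\Big(\frac a4\Big)^{l-n}\frac{(j+1)^24^j}{j!^2}.$$
The last series converges, and its value does not depend on $n$. ∎

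**Lemma 8.** *In the Gaussian sharp case, let $n=s-1$ and suppose $\lambda_s(F)\le C_0\lambda$ for a fixed $C_0$. Then some $\bar u\in\mathcal U$ satisfies*
$$\sum_j\hat\pi_{n,j}^2\|u_j-\bar u\|^2=o(1),\qquad\lambda_s(F)\ge(1-o(1))\|\bar u\|^2\lambda.$$

*Proof.* **Step 1: the covariates nearly commute with $\Pi_n$.** Let $W$ be the projection onto the top $n$ eigenvectors of $F$. For $X\in\{I,X_1,\dots,X_d\}$, Lemma 7 gives $F\succeq XGX\succeq c\sigma_{n-1}X\Pi_nX$. Therefore
$$\|(I-W)X\Pi_n\|^2\le\frac{\lambda_s(F)}{c\sigma_{n-1}}=O(1/n). \tag{11}$$
Projections of equal rank satisfy $\|W-\Pi_n\|=\|(I-W)\Pi_n\|$. The case $X=I$ thus gives $\|W-\Pi_n\|=o(1)$. Substituting back into (11), we get $\|[X,\Pi_n]\|=\|(I-\Pi_n)X\Pi_n\|=o(1)$, where brackets denote the commutator.

**Step 2: the covariates are nearly constant.** Let $Z=\operatorname{diag}(z_j)$. Since $Z\chi_l\in\operatorname{span}(\chi_0,\dots,\chi_{l+1})$, we have the Christoffel–Darboux identity
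$$[Z,\Pi_n]=\vartheta J,\qquad J=\chi_n\chi_{n-1}^\top-\chi_{n-1}\chi_n^\top,\qquad\vartheta=\chi_n^\top Z\chi_{n-1}=\tfrac12+o(1).$$
The diagonal matrices $X$ and $Z$ commute, so $\vartheta[X,J]=[Z,[X,\Pi_n]]$. Hence $\|[X,J]\|=o(1)$.

The normal matrix $J$ has the simple eigenvalue $\mathrm i$, with unit eigenvector $\zeta=(\chi_n+\mathrm i\chi_{n-1})/\sqrt2$. Its other eigenvalues are $0$ and $-\mathrm i$. Since $\|(J-\mathrm iI)X\zeta\|=\|[J,X]\zeta\|=o(1)$, we conclude that
$$\|X\zeta-\bar x\zeta\|=o(1),\qquad\bar x=\zeta^*X\zeta\in[r,R]\quad\text{for }X\in\{X_1,\dots,X_d\}.$$
Taking real parts gives $\|(X_l-\bar x_lI)\chi_n\|=o(1)$ for each $l$. The first claim follows with $\bar u=(1,\bar x_1,\dots,\bar x_d)$.

**Step 3: the eigenvalue.** Let $g_1,\dots,g_s$ be orthonormal top eigenvectors of $G$. Apply the argument of Step 1 to $G$, with $X=I$, at ranks $n$ and $n+1$. Subtracting the two conclusions gives $\|g_sg_s^\top-\chi_n\chi_n^\top\|=o(1)$. For the matrix $D$ in (1), Step 2 therefore gives $\|D^{-1}g_s\|=1/\|\bar u\|+o(1)$.

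For $v=\sum_{l\le s}t_lg_l$, the triangle and Cauchy–Schwarz inequalities give
$$\|D^{-1}v\|^2\le\Big(|t_s|\,\|D^{-1}g_s\|+C\Big(\sum_{l<s}t_l^2\Big)^{1/2}\Big)^2\le v^\top Gv\left(\frac{\|D^{-1}g_s\|^2}\lambda+\frac{C^2}{\lambda_{s-1}(G)}\right).$$
By Lemma 7, the last factor is $(1+o(1))/(\|\bar u\|^2\lambda)$. The vectors $D^{-1}v$ form an $s$-dimensional space on which the Rayleigh quotient of $DGD$ is at least $(1-o(1))\|\bar u\|^2\lambda$. The second claim now follows from (1). ∎

### 4.4 Spikes without Tuning

The design in Theorem 2 is adapted to the temperatures, which the hypotheses of [1] allow. Without this adaptation, the eigenspace still contains a nearly sparse vector. Write $G_S$ for the principal submatrix of $G$ on $S$.

**Proposition 9.** *Fix $\varepsilon\in(0,1)$ and distinct $u,u'\in\mathcal U$. Let $S$ be any set of size $m=o(N)$ with $\gamma(u,u')\lambda_1(G_S)\ge(1+\varepsilon)\lambda$. Let the design equal $u$ on $S$ and $u'$ elsewhere. Under Assumptions 2–4, $\mathcal V$ contains a unit vector $v$ with $\|v_{S^c}\|=o(1)$.*

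*Proof.* Use the coordinates of Section 4.2, and put $E=\operatorname{diag}(\mathbf 1_S)$ and $D=\rho I+pE$. Then $F=A+B$, where now $A=DGD$ and $B=q^2EGE$. Put $\mu=\|B\|$. Since $\kappa m\le\lambda_1(G_S)\le m$, we have $\mu=\Theta(m)$. Lemma 6(3) gives $\lambda_s(A)\le\mu/(1+\varepsilon/2)$ for large $N$.

Let $\varphi(x)=x/(x+\mu)$ and $L=\varphi(A)$. By Lemma 6(2), $\|LE\|^2\le\operatorname{tr}(ELE)=o(1)$. Hence, in operator norm,
$$I-\varphi(F)=\big(I+(I-L)B/\mu\big)^{-1}(I-L)=(I-\varphi(B))(I-L)+o(1).$$
It follows that $\varphi(F)=H+o(1)$, where $H=\varphi(B)+L'$ and $L'=(I-E)L(I-E)$. The matrix $H$ is block diagonal with respect to $S$ and $S^c$. Moreover, $\|\varphi(B)\|=\frac12$ and $\lambda_s(L')\le\lambda_s(L)\le\frac12-2\eta$ for a fixed $\eta>0$.

Suppose first that $\lambda_s(\varphi(F))\le\frac12-\eta$. A top unit eigenvector $v_0$ of $B$ is supported on $S$ and satisfies $\|\varphi(F)v_0-v_0/2\|=o(1)$. Thus $\|(I-P)v_0\|=o(1)$, and we take $v=Pv_0/\|Pv_0\|$.

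Otherwise, all eigenvalues of $\varphi(F)$ on $\mathcal V$ exceed $\frac12-\eta$. Let $W$ be the spectral projection of $H$ for $[0,\frac12-2\eta]$. The Davis–Kahan theorem [21] gives $\|WP\|\le\|\varphi(F)-H\|/\eta=o(1)$. The matrix $L'$ has at most $s-1$ eigenvalues above $\frac12-2\eta$, so some unit $v\in\mathcal V$ is orthogonal to all the corresponding eigenvectors. Then $(I-E)v=(I-E)Wv$, which has norm $o(1)$. ∎

Since $\lambda_1(G_S)\ge\kappa m$, the hypothesis holds for *every* set of size $m=\lceil(1+\varepsilon)\lambda/(\kappa\gamma(u,u'))\rceil$. Suppose $m\le2k$, and split $v_S=v_1+v_2$ into two $k$-sparse parts. The observation $y=v_1$ arises both from $y^*=0$ without noise and from $y^*=v$ with noise $-v_{S^c}$. So no estimator satisfies $\|\hat y-y^*\|\le C\|e\|$ on these designs with $C$ independent of $N$.

## 5 Results for Specific Kernels

Let $k^*$ be the largest $k\ge0$ such that, on every design, noiseless labels with at most $k$ corruptions determine $\beta^*$. When $\lambda\to\infty$, Theorem 1 gives $k^*=\Theta(\lambda)$. In the sharp cases it gives $k^*=(1+o(1))\lambda/(2\Gamma)$.

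**Gaussian Kernel.** For fixed $h$ and $s\le\log N$, Lemma 7 gives
$$\lambda=\Theta\!\left(\frac{N}{(8h^2)^{s-1}(s-1)!}\right). \tag{12}$$
This tends to zero at $s=\lfloor\log N\rfloor$. The restriction $s\le\log N$ is therefore automatic when $\lambda\to\infty$.

**Corollary 10.** *Take the Gaussian kernel with fixed bandwidth, and let $s=\lfloor c\log N/\log\log N\rfloor$ for a fixed $c>0$. Under Assumption 3:*

1. *If $c\le1$, then $k^*=N^{1-c+o(1)}$. If $c>1$, then $k^*=0$ for all large $N$.*
2. *The ratio $k^*/\sqrt N$ tends to infinity if $c\le1/2$, and to zero if $c>1/2$.*

*Proof.* By (12) and Stirling's formula,
$$\log\lambda=\log N-s\log s+O(s)=(1-c)\log N+(1+o(1))\,s\log\log\log N.$$
For $c\le1$ we have $\lambda\to\infty$, so $k^*=\Theta(\lambda)$. For $c>1$ we have $\lambda\to0$, so Theorem 1(1) applies with $k=1$. ∎

**Matérn Kernel.** Slower eigenvalue decay gives greater tolerance at the same rank.

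**Corollary 11.** *Take a Matérn kernel with fixed length scale and fixed smoothness $\nu\ge1/2$. Under Assumption 3, if $s\to\infty$ and $s\le\log N$, then $k^*=\Theta(N/s^{2\nu+1})$.*

*Proof.* The integral operator of $K$ on $[0,1]$ has $s$-th eigenvalue $\Theta(s^{-2\nu-1})$ [15]. Sort the temperatures, and let $K_N$ equal $G_{ij}$ on the $(i,j)$-th cell of the uniform $N\times N$ grid. The integral operator of $K_N$ has the same nonzero eigenvalues as $G/N$.

Since $K$ is Lipschitz, Assumption 3 gives $\|K_N-K\|_\infty=O(N^{-1/4})$. Weyl's inequality then gives $\lambda=\Theta(Ns^{-2\nu-1})$, and Theorem 1 applies. ∎

**Constant Potentials.** For comparison, suppose all $u_j$ are equal, the kernel is Gaussian and the temperatures are distinct and sorted. Then $F$ is a multiple of the strictly totally positive matrix $G$. By the Gantmacher–Krein theorem [22], a nonzero combination of its top $s$ eigenvectors has at most $s-1$ zero entries. The noiseless model is therefore identifiable whenever $2k\le N-s$. The much smaller threshold in Corollary 10 is caused by the variation of the potentials.

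## 6 Conclusion

With worst-case bounded covariates and a fixed kernel, the number of outliers that this model can withstand is governed by one eigenvalue of the temperature Gram matrix. The eigenvalue condition behind RESPIRE thus has the right order. In the sharp cases with $\lambda\to\infty$, the projection form of the algorithm can be improved by a factor of exactly $3/2$, and soft thresholding realises that improvement.

The lower bound concerns recovery of the whole model. It does not exclude accurate prediction at most timestamps, or better guarantees for well-spread potentials. We have not treated the shrinking bandwidths that [1] also allows. For non-Gaussian kernels with $d\ge2$, the leading constant lies between $1/(2\bar\Gamma)$ and $1/(2\Gamma)$, and we have not determined it.

## References

[1] D. Chaurasia et al. Provably outlier-resistant semi-parametric regression for transferable calibration of low-cost air-quality sensors. arXiv:2511.19810, 2025.

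[2] B. Mukhoty, S. Dutta and P. Kar. Robust non-parametric regression via incoherent subspace projections. *Machine Learning*, 2021.

[3] K. Bhatia, P. Jain and P. Kar. Robust regression via hard thresholding. *NeurIPS*, 2015.

[4] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

[5] P. Zhao and Z. Wan. Robust nonparametric regression under poisoning attack. *AAAI*, 2024.

[6] P. Moradi, H. Akbarinodehi and M. A. Maddah-Ali. Adversarial robustness of nonparametric regression. arXiv:2505.17356, 2025.

[7] Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

[8] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 2005.

[9] S. P. Ellis and S. Morgenthaler. Leverage and breakdown in $L_1$ regression. *J. Amer. Statist. Assoc.*, 1992.

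[10] D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS*, 2003.

[11] A. Maleki. Coherence analysis of iterative thresholding algorithms. arXiv:0904.1193, 2009.

[12] X. Chen, J. Liu, Z. Wang and W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.

[13] E. Pauwels, F. Bach and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. arXiv:1805.07943, 2018.

[14] G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 1973.

[15] H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. I, *Trans. Amer. Math. Soc.*, 1963; II, *Arch. Rational Mech. Anal.*, 1964.

[16] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067, 2019.

[17] P. Dommel and A. Pichler. On the approximation of kernel functions. arXiv:2403.06731, 2024.

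[18] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[19] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[20] E. A. Rakhmanov. On the asymptotics of the ratio of orthogonal polynomials, II. *Math. USSR Sbornik*, 1983. For the weak limit, see P. Nevai, *Orthogonal Polynomials*, Mem. Amer. Math. Soc. 213, 1979, Section 4.2.

[21] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation, III. *SIAM J. Numer. Anal.*, 1970.

[22] F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.
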